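# HOW MUCH DOES LIST DECODING HELP IN NOISY NON-ADAPTIVE GROUP TESTING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-adaptive group testing with $k$ defectives among $p$ items, where each outcome passes through a fixed channel with finitely many outputs. The decoder must return a list of $L\ge k$ items that misses at most $d$ defectives. Scarlett and Cevher gave a converse for this criterion based on channel capacity. For $k\to\infty$, $L=o(p)$ and $d=o(k)$, we replace their bound by the exact asymptotic number of tests, assuming also $k\ln k=o(p)$ if the channel is noiseless. Below this threshold, every non-adaptive design fails with probability tending to one. Above it, a suitable design succeeds with near-linear decoding time. The threshold can exceed the capacity bound by an unbounded factor. We also find the threshold for lists holding a constant fraction of the items, when $k\to\infty$, $k=o(p)$, $d=o(k)$, and no outcome certifies that a test is free of defectives.

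**Keywords:** Group testing, list decoding, noisy tests, strong converse, spatial coupling

## 1. INTRODUCTION

In group testing, items are tested in pools, and each test responds to whether its pool contains a defective item [2]. It is often enough to narrow the defectives down to a short list, whose members are then discarded or retested. This paper asks how many noisy tests are needed to produce such a list.

The defective set $S$ is a uniformly random $k$-subset of $\{1,\dots,p\}$. Fix two distinct distributions $W_0,W_1$ on a finite alphabet $\mathcal Y$, with every symbol possible under at least one of them. The outcome of a test has law $W_1$ if the test contains a defective, and law $W_0$ otherwise. Outcomes are independent given $S$. We call the channel *noiseless* if $W_0$ and $W_1$ have disjoint supports. Under *symmetric noise*, a binary outcome is flipped with probability $\rho\in(0,\frac12)$. The $n$ tests are *non-adaptive*, meaning that they are chosen before any outcome is seen.

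Following Scarlett and Cevher [1], the decoder outputs a list $\mathcal L$ of $L\ge k$ items, and the error probability is

$$P_{\rm e}:=\mathbb P\big[\,|S\setminus\mathcal L|>d\,\big].\tag{1}$$

The integer $d$ corresponds to $\alpha^*k$ in [1]. Taking $d=0$ requires $S\subseteq\mathcal L$, and taking also $L=k$ gives exact recovery.

All limits are as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$. Information is measured in nats. Implied constants may depend on the channel and on fixed parameters such as $\epsilon$.

### 1.1. Previous Work

The main theorem of [1] is a strong converse. For $L=o(p)$, one has $P_{\rm e}\to1$ unless

$$n\ge(1-\alpha^*)\frac{k\ln(p/L)}{C}(1-o(1)),\tag{2}$$

where $C$ is the channel capacity. It is proved there for noiseless tests, including adaptive ones, and stated also for symmetric noise. For noiseless tests and $d=0$, it is matched in [1] adaptively, and also non-adaptively when $k=O(\sqrt{p/L})$. For noiseless tests, $L=k$ and fixed $\alpha^*>0$, it is matched in [3].

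Stronger converses are known for noiseless non-adaptive tests with $k=\Theta(p^\theta)$. Coja-Oghlan et al. [4] found the exact recovery threshold. McMorrow and Scarlett [5] found the threshold for $d=0$ and $L-k=k^{1+o(1)}$, with a converse for some longer lists when $\theta\in(0.409,0.5)$.

Under noise, Chen and Scarlett [6] and Coja-Oghlan et al. [7] found exact recovery thresholds for particular random designs and binary outcomes. The latter work also attains capacity when $o(k)$ errors of both kinds are allowed. Hintze et al. [8] treat exact recovery over all designs when $k=\Theta(p)$. Sufficient conditions for noisy recovery with only false positives appear in [9], and lists of size $\Theta(p)$ are studied in [10]. These works do not determine the optimal number of tests for noisy list decoding.

### 1.2. Contributions

We determine this number for every channel of the above form, whenever $k\to\infty$, $L=o(p)$ and $d=o(k)$. For noiseless channels, our converse also assumes $k\ln k=o(p)$. The following example shows how far the answer can lie above (2). *Under symmetric noise, if $d=0$, $2k\le L=o(p)$ and $\ln(p/L)=o(\ln k)$, then the threshold is $e\,k\ln k/D(W_0\|W_1)$, whereas (2) is $o(k\ln k)$.*

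The converse compares $S$ with sets obtained by deleting defectives. This reduces the problem to a sum over defective items, which concentrates for arbitrary designs. A concavity lemma then shows that mixing pool sizes cannot help. Averaging a correlation inequality over the items follows [11, 4]. We also use a convex comparison from [12] and the tilting method of [13].

The positive result combines the grouping of [1] with the spatial coupling of [4, 7], using known auxiliary defectives as in [14]. Cross-fitting, a device from statistics [15], handles the dependence between the decoder's estimates and the tests.

## 2. MAIN RESULTS

This section states the results, and Section 3 proves them. Our standing assumption is

$$k\to\infty,\qquad k\le L=o(p),\qquad d=o(k).\tag{3}$$

The recovery criterion enters through

$$a=\ln\frac{k}{d+1},\qquad b=\ln\frac{p}{L-k+d+1},\qquad c=\ln\frac pL .$$

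Under (3), all three tend to infinity, and $c\le b\le a+c$. Roughly, $e^{-a}$ and $e^{-b}$ are the tolerable probabilities of missing a defective and of listing a non-defective.

Let $x$ represent the probability that a test contains no defective, and put

$$Q_x=xW_0+(1-x)W_1,\qquad I(x)=xD(W_0\|Q_x)+(1-x)D(W_1\|Q_x).$$

The mutual information $I$ is strictly concave, with maximum $C$ at a point $x^*\in(0,1)$. We write $D_{01}=D(W_0\|W_1)$ and $D_{10}=D(W_1\|W_0)$. For $s\in[0,1]$, let

$$B_s=\sum_{y:\,W_0(y)W_1(y)>0}W_0(y)^{1-s}W_1(y)^s,\qquad E_s(x)=-\ln(1-x+xB_s),$$

$$\ell_s=sa+(1-s)b,\qquad g(x)=\max_{s\in[0,1]}\frac{E_s(x)}{\ell_s},\qquad G(x)=g(x)\ln\frac1x,$$

with $G(1):=0$. The threshold is

$$n^*=k\min_{x\in(0,1)}\max\left\{\frac{c}{I(x)},\ \frac1{G(x)}\right\}.\tag{4}$$

### 2.1. Negative Result

**Theorem 1.** *Assume (3), and assume also $k\ln k=o(p)$ if the channel is noiseless. Fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n^*$, then $P_{\rm e}\to1$ for every non-adaptive design and every decoder.*

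Keeping only the first term in (4) gives (2) with $\alpha^*=0$. The second term is the cost of deciding the status of one item when all other statuses are known. Both conditions must hold at the same $x$.

Some extra assumption is needed for noiseless channels, since $p$ individual tests then always suffice.

### 2.2. Positive Result

**Theorem 2.** *Assume (3), and fix $\epsilon\in(0,1)$. For large $p$, there is a non-adaptive design with at most $(1+\epsilon)n^*$ tests, and a decoder using $O(p\ln p)$ arithmetic operations, such that $P_{\rm e}\to0$.*

Thus Theorem 1 is tight throughout its range. If $D_{01}<\infty$, we show in Section 3.1 that

$$n^*\ge\frac{e\,ka}{D_{01}},\quad\text{with asymptotic equality when }b=o(a).\tag{5}$$

For such channels and $d=0$, no list of size $o(p)$ removes the need for order $k\ln k$ tests.

### 2.3. More Misses and Longer Lists

**Theorem 3.** *Let $k\to\infty$ and $k=o(p)$. The conclusions of Theorems 1 and 2 hold with $n^*$ replaced by*

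1. *$(1-\alpha^*)kc/C$, if $k\le L=o(p)$ and $d/k\to\alpha^*\in(0,1)$;*
2. *$(1-\beta)e\,ka/D_{01}$, if $L/p\to\beta\in(0,1)$, $d=o(k)$ and $D_{01}<\infty$.*

Part 1 is a modest extension of [1, 3, 7]. We include it to show that (2) admits no first-order improvement for fixed $\alpha^*>0$. Part 2 goes beyond the hypothesis $L=o(p)$ of [1].

## 3. PROOFS

We use two standard facts about a random set $A$ that includes each element independently [16]. By Harris's inequality, two decreasing functions of $A$ have nonnegative covariance. By the Efron–Stein inequality,

$$\operatorname{Var}\Phi(A)\le\mathbb E\sum_{i\in A}\big(\Phi(A)-\Phi(A\setminus\{i\})\big)^2.\tag{6}$$

### 3.1. Preliminaries

**Lemma 1.** *For any $a,b>0$, the function $G$ is concave on $(0,1]$.*

*Proof.* Since $G\ge0=G(1)$, it suffices to consider $(0,1)$. Mixing both $W_0$ and $W_1$ with an $\eta$ fraction of the uniform law does not decrease $B_s$. As $\eta\to0$, the new values converge to $B_s$ for $s\in(0,1)$, so the corresponding functions $G$ converge pointwise. We may therefore assume full supports.

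Write $B=B_s$, $E=E_s(x)$, $\ell=\ell_s$ and $z=x(1-B)$. Primes on $B$ and $\ell$ denote derivatives in $s$. Since $BB''\ge B'^2$ and $B''>0$,

$$-\partial_s^2E=\frac{xB''(1-z)-x^2B'^2}{(1-z)^2}\ge\frac{x(1-x)B''}{(1-z)^2}>0 .$$

Also, $E$ vanishes at $s=0,1$. The maximizer in $g(x)$ is therefore unique and interior, and it is smooth in $x$ by the implicit function theorem. At the maximizer, $E=g\ell$ and $\partial_sE=g\ell'$. Differentiating these identities gives

$$\ell g'=\partial_xE,\qquad \ell g''=\partial_x^2E+\frac{(\partial_s\partial_xE-\partial_sE\,\partial_xE/E)^2}{-\partial_s^2E}.$$

Here $x\,\partial_xE=z/(1-z)$ and $x^2\partial_x^2E=z^2/(1-z)^2$. The numerator of the last fraction equals $B'^2(1-z/E)^2/(1-z)^4$. From $z\le E\le z/(1-z)$ we get $0\le1-z/E\le z$, and so

$$x^2\ell g''\le\frac{z^2}{(1-z)^2}\Big(1+\frac{xB}{1-x}\Big)=\frac{z^2}{(1-z)(1-x)}.$$

Finally, $\ln(1/x)\le(1-x)/x$ and $z\le x$ give

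$$x^2\ell G''=E-\frac{2z}{1-z}+x^2\ell g''\ln\frac1x\le\frac{z-2z+z}{1-z}=0.\qquad\square$$

Since $I$ and $G$ are concave and nonnegative, the point $\tilde x=(1-\delta)x+\delta/2$ satisfies

$$I(\tilde x)\ge(1-\delta)I(x),\qquad G(\tilde x)\ge(1-\delta)G(x).\tag{7}$$

Next put $\nu=\ln(1/x)$ and $f(u)=x^{1-u}D(W_1\|Q_{x^u})$. Since $I'(y)=D(W_0\|Q_y)-D(W_1\|Q_y)$, the derivative of $x^{1-u}I(x^u)$ in $u$ is $\nu f(u)$. The map $y\mapsto D(W_1\|Q_y)$ is convex and vanishes at $0$, so $f$ is nonincreasing and at most $xD_{10}$. Integrating over $[0,1]$ and over $[1/w,1]$ gives, for every positive integer $w$,

$$I(x)\le\nu xD_{10},\qquad \frac1w\sum_{h=1}^wf(h/w)\ge\frac{I(x)-I(x^{1/w})}{\nu}.\tag{8}$$

To prove (5), note that when $D_{01}<\infty$, the concave function $s\mapsto E_s(x)$ has value $0$ and slope $xD_{01}$ at $s=0$. Hence $G(x)\le\nu xD_{01}/a\le D_{01}/(ea)$. If $b=o(a)$, then also $c=o(a)$, and taking $x=1/e$ and a small fixed $s$ gives the matching bound.

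The next lemma concerns one item. Its useful tests are those containing no other defective, and these events may be strongly dependent.

**Lemma 2.** *Let $a,b\to\infty$ be arbitrary sequences, and fix $\epsilon>0$. Let $M=\sum_t\xi_t$, where the indicators $\xi_t$ have means $x_t$ and are decreasing functions of a random set with independent elements. Suppose that*

$$\sum_tE_s(x_t)\le(1-\epsilon)\ell_s\quad\text{for all }s\in[0,1].$$

*Then $\mathbb E R(M)\to\infty$, where $R(m)=\sum_{y\in\mathcal Y^m}\min\{e^aW_1^m(y),e^bW_0^m(y)\}$.*

*Proof.* Let $X=\sum_tx_t$. By symmetry and by passing to subsequences, assume that $b\le a$ and that one of the following cases holds throughout.

*Case 1: $X\le b^{3/2}$.* Let $M'$ be a sum of independent indicators with means $x_t$. Then $\mathbb E\varphi(M)\ge\mathbb E\varphi(M')$ for convex $\varphi$, a special case of [12]. To see this, replace the indicators one at a time. If $T$ is the sum of the others, Harris's inequality shows that $\xi_t$ and $\varphi(T+1)-\varphi(T)$ have nonnegative covariance, so no replacement increases the expectation.

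Taking $\varphi(u)=(j+1-u)_+$ gives $\mathbb P[M\le j]\ge\mathbb P[M'\le j]/(j+1)$. Put $j_0=\lceil2X\rceil$. Since $R$ is nonincreasing, $R(m)\mathbb 1\{m\le j_0\}$ is a nonnegative combination of the functions $\mathbb 1\{m\le j\}$ with $j\le j_0$. Using also $\mathbb P[M'>j_0]\le\frac12$, we obtain

$$\mathbb ER(M)\ge\frac{\mathbb E[R(M')\mathbb 1\{M'\le j_0\}]}{j_0+1}\ge\frac{\mathbb ER(M')}{2(j_0+1)}.\tag{9}$$

For $z\in\{0,1\}$, let $P_z$ be the product law whose $t$-th coordinate is drawn from $W_z$ with probability $x_t$ and is erased otherwise. Then $\mathbb ER(M')=\sum\min\{e^aP_1,e^bP_0\}$. On the common support, define

$$U=\ln\frac{e^aP_1}{e^bP_0},\qquad\psi(s)=\ln\sum(e^aP_1)^s(e^bP_0)^{1-s}=\ell_s-\sum_tE_s(x_t)\ge\epsilon b .$$

Let $s$ minimize $\psi$ on $[0,1]$, and let $\tilde{\mathbb E}$ denote expectation under the law proportional to $P_1^sP_0^{1-s}$ on that support. The mean $\tilde{\mathbb E}U=\psi'(s)$ is zero if $s$ is interior, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\min\{(1-s)U,-sU\}\ge-|U-\tilde{\mathbb E}U|$.

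Under the tilted law the coordinates are independent. The $t$-th is unerased with probability at most $x_t$, and then contributes a bounded amount to $U$. Thus $U$ has variance $O(X)$, and Jensen's inequality gives

$$\mathbb ER(M')=e^{\psi(s)}\,\tilde{\mathbb E}\,e^{\min\{(1-s)U,-sU\}}\ge e^{\epsilon b-O(b^{3/4})}.$$

Together with (9), this settles the case.

*Case 2: $X>b^{3/2}$.* The hypothesis implies $(1-B_s)X\le(1-\epsilon)\ell_s$. At $s=\frac12$ this gives $b/a\to0$. At $s=0$ it forces $B_0=1$, so $D_{01}<\infty$ and $1-B_s=sD_{01}+O(s^2)$. At $s=\sqrt{b/a}$ it then gives $XD_{01}\le(1-\epsilon+o(1))a$.

Now let $P_z$ be the law of $M$ followed by $M$ draws from $W_z$. Then $D(P_0\|P_1)=XD_{01}$, and $\mathbb ER(M)=e^aP_1(\mathcal A)+e^bP_0(\mathcal A^c)$ for some event $\mathcal A$. If this stayed bounded along a subsequence, data processing would give

$$XD_{01}\ge P_0(\mathcal A)\ln\frac1{P_1(\mathcal A)}-\ln2\ge(1-o(1))a,$$

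a contradiction. $\square$

### 3.2. Proof of Theorem 1

By averaging, we may take the design and decoder to be deterministic. We begin with a version of the counting argument in [1].

**Lemma 3.** *Suppose that $k\to\infty$, $k\le L=o(p)$ and $n=o(k^2c^2)$. Let $H$ be a fixed set of $o(p)$ items, and let $x$ be bounded away from $0$ and $1$. Let $Z_t$ indicate that test $t$ meets $S\setminus H$. If, for some fixed $\epsilon>0$, w.h.p.*

$$\sum_tD(W_{Z_t}\|Q_x)\le(k-d-\epsilon k)c,$$

*then $P_{\rm e}\to1$.*

*Proof.* Define a law $\mathbb P'$ with the same distribution of $S$ and conditionally independent outcomes. Tests meeting $S\cap H$ have law $W_1$, and all others have law $Q_x$.

Under $\mathbb P$ and given $S$, the quantity $\ln(\mathbb P/\mathbb P')$ is a sum of $n$ independent bounded terms. Its mean is at most $\sum_tD(W_{Z_t}\|Q_x)$. Hence w.h.p. it is at most $(k-d-\epsilon k)c+o(kc)$. Also, $|S\cap H|\le\eta k$ w.h.p. for some $\eta\to0$.

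Under $\mathbb P'$, the set $S\setminus H$ is uniform given $S\cap H$ and the outcomes. When $|S\cap H|\le\eta k$, success requires at least $k-d-\eta k$ of its members to lie in $\mathcal L$. This has probability at most

$$2^k\Big(\frac{L}{p-|H|}\Big)^{k-d-\eta k}=e^{-(k-d)c+o(kc)}.$$

Changing measure gives $1-P_{\rm e}\le e^{-\epsilon kc+o(kc)}+o(1)$. $\square$

**Step 1: Few defectives.** Taking $x=s=\frac12$ shows that $n^*=O(k(a+c))$. By passing to a subsequence, we may assume that either $c/\ln k\to\infty$ or $c=O(\ln k)$.

In the first case, $a=o(c)$ and $b\sim c$. With $\nu=\ln(1/x^*)$, the bound (8) gives

$$\liminf cG(x^*)\ge\lim_{s\uparrow1}\frac{\nu E_s(x^*)}{1-s}=\nu x^*D_{10}\ge C,$$

so $n^*\sim kc/C$. Since $D(W_z\|Q_{x^*})=C$ for both $z$, Lemma 3 with $H=\emptyset$ finishes this case.

From now on, $c=O(\ln k)$. By adding empty tests, assume $n=\lfloor(1-\epsilon)n^*\rfloor$, so that $k\le n=O(k\ln k)$.

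**Step 2: Pruning.** This step and the next use only $k\to\infty$, $k=o(p)$ and $n=O(k\ln k)$.

A test with more than $2(p/k)\ln k$ items avoids $S$ with probability at most $k^{-2}$. Replace each such test by an empty one, and let the decoder draw a substitute outcome from $W_1$. This changes $P_{\rm e}$ by $o(1)$, and the draws can be fixed by averaging.

There are now $O(p\ln^2k)$ item–test incidences. Let $H$ be the set of items lying in more than $\Lambda=\ln^3k$ tests, and let $V$ be its complement. Then $|H|=o(p)$.

Put $q=(k-k^{2/3})/p$, and let $S^-$ include each item of $V$ independently with probability $q$. We can couple it with $S$ so that w.h.p.

$$S^-\subseteq S,\qquad |(S\cap V)\setminus S^-|\le2k^{2/3}.\tag{10}$$

Indeed, sampling all $p$ items at rate $q$ gives w.h.p. between $k-2k^{2/3}$ and $k$ items, and this set can be completed uniformly to size $k$.

Let $m_t$ be the number of items of $V$ in test $t$, and put $x_t=(1-q)^{\max\{m_t-1,0\}}$. For a set $A$, let $M_i(A)$ count the tests that contain $i$ and no item of $A\setminus\{i\}$.

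**Step 3: Deleting defectives.**

**Lemma 4.** *For a real number $\tau$, possibly depending on $p$, define*

$$r(m)=\sum_{y\in\mathcal Y^m}\min\{W_1^m(y),e^\tau W_0^m(y)\},\qquad\mu=q\sum_{i\in V}\mathbb E\,r(M_i(S^-)).$$

*If $\mu\ge k^{\Omega(1)}$ and $d=o(\mu)$, then for every fixed integer $j\ge1$,*

$$1-P_{\rm e}\le(1+o(1))\Big(\frac{ke^\tau(L-k+d+j)}{p\,\mu}\Big)^j+o(1).$$

*Proof.* The function $r$ is nonincreasing with values in $[0,1]$. Hence $\Phi(A)=\sum_{i\in A\cap V}r(M_i(A))$ is increasing in $A$, and $\mathbb E\Phi(S^-)=\mu$.

Deleting $u$ from $S^-$ affects only the term of $u$ and the terms of those $i$ for which some test meets $S^-$ in exactly $\{i,u\}$. Each $u$ has at most $\Lambda$ such $i$, and each $i$ has at most $\Lambda$ such $u$. A term decreases by at most its own value. The differences in (6) are therefore each at most $\Lambda+1$, and their sum is at most $(\Lambda+1)\Phi(S^-)$. Thus

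$$\operatorname{Var}\Phi(S^-)\le(\Lambda+1)^2\mu=o(\mu^2).$$

By (10), $\Phi(S)\ge(1-o(1))\mu$ w.h.p.

Write $P(\mathbf y|A)$ for the likelihood of the outcomes when the defective set is $A$. Give each $i\in S\cap V$ the weight

$$v_i=\min\Big\{1,\ e^\tau\frac{P(\mathbf Y|S\setminus\{i\})}{P(\mathbf Y|S)}\Big\}.$$

This weight depends only on tests in which $i$ is the sole defective. Given $S$, the weights are therefore independent, with means $r(M_i(S))$. By Chebyshev's inequality, their sum is w.h.p. at least $(1-o(1))\mu$. On success, at most $d=o(\mu)$ of this weight lies outside $\mathcal L$.

Call two defectives *linked* if they share a test containing at most $j$ defectives. Each member of $S\cap V$ is linked to at most $j\Lambda$ others. Let $\Sigma$ be the sum of $\prod_{i\in T}v_i$ over ordered $j$-tuples $T$ of distinct, pairwise unlinked members of $S\cap V\cap\mathcal L$. Choose the entries one at a time, and note that $j^2\Lambda=o(\mu)$. Outside an event of probability $o(1)$, success then implies $\Sigma\ge(1-o(1))\mu^j$.

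If all the defectives of a test lie in such a tuple $T$, then the test has at most one defective. The likelihood ratios therefore multiply, giving

$$P(\mathbf y|S)\prod_{i\in T}v_i\le e^{j\tau}P(\mathbf y|S\setminus T).$$

On success, $S'=S\setminus T$ satisfies $|\mathcal L(\mathbf y)\setminus S'|\le L-k+d+j$. So at most $(L-k+d+j)^j$ tuples contribute for any given pair $(S',\mathbf y)$. Summing over these pairs yields

$$\mathbb E[\Sigma\,\mathbb 1\{\text{success}\}]\le\frac{\binom p{k-j}}{\binom pk}e^{j\tau}(L-k+d+j)^j .$$

The ratio of binomial coefficients is at most $(k/(p-k))^j$, and Markov's inequality completes the proof. $\square$

**Step 4: The two obstructions.** Let $\bar x=\frac1n\sum_tx_t$, $\delta=\epsilon/4$ and $\tilde x=(1-\delta)\bar x+\delta/2$. By (4), one of the following cases holds, and we may assume that the same one holds for all $p$.

*Case A: $nI(\tilde x)\le(1-\epsilon)kc$.* The number of tests avoiding $S^-$ has mean $n\bar x+O(qn)$, and variance at most $k\Lambda^2$ by (6). By (10), replacing $S^-$ with $S\cap V$ changes this number by $o(n)$ w.h.p. Hence w.h.p. a fraction $\bar x+o(1)$ of the tests have $Z_t=0$.

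Since $\bar x\le\tilde x/(1-\delta)$ and $1-\bar x\le(1-\tilde x)/(1-\delta)$, and $\tilde x$ is bounded away from $0$ and $1$, w.h.p.

$$\sum_tD(W_{Z_t}\|Q_{\tilde x})\le\frac{1+o(1)}{1-\delta}\,nI(\tilde x)\le(1-\epsilon/2)kc .$$

Lemma 3 gives $P_{\rm e}\to1$.

*Case B: $nG(\tilde x)\le(1-\epsilon)k$.* By Lemma 1 and (7),

$$\sum_tG(x_t)\le nG(\bar x)\le(1-3\epsilon/4)k.$$

We claim that some $V'\subseteq V$ of size $p-o(p)$ satisfies

$$\sum_{i\in V'}\sum_{t\ni i}g(x_t)\le(1-3\epsilon/4+o(1))p.\tag{11}$$

Let $K\to\infty$ sufficiently slowly. A test with $m_t>K$ contributes at most $m_tg(x_t)\le(1+1/K)G(x_t)/q$. These tests account for the main term of (11). The remaining tests are handled as follows.

- If the channel is noiseless, then $n=o(p)$. These tests cover at most $Kn=o(p)$ items of $V$, which we omit from $V'$.
- Otherwise $\min_sB_s>0$, so $g(x_t)\le g(1)=O(g(\frac12))$. Evaluating (4) at $x=\frac12$ and using $g(\frac12)=O(1)$ gives $ng(\frac12)=O(kc)$. Since $kc=o(p)$, these tests contribute $O(Kkc)=o(p)$, and we take $V'=V$.

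By (11) and Markov's inequality, at least $\epsilon p/5$ items of $V$ have $\sum_{t\ni i}g(x_t)\le1-\epsilon/2$. Put $a'=(1-\epsilon/4)a$. For each such item and every $s$,

$$\sum_{t\ni i}E_s(x_t)\le(1-\epsilon/2)\ell_s\le(1-\epsilon/4)\big(sa'+(1-s)b\big).$$

Take $\tau=b-a'$. Lemma 2, with $a'$ in place of $a$, gives $e^{a'}\mathbb E\,r(M_i(S^-))\to\infty$. This holds uniformly over these items, since the lemma applies to the worst one for each $p$. Hence $\mu/\lambda\to\infty$, where

$$\lambda:=ke^{-a'}=(d+1)e^{\epsilon a/4}\ge k^{\epsilon/4}.\tag{12}$$

Lemma 4 with $j=1$ now gives $1-P_{\rm e}\le(1+o(1))\lambda/\mu+o(1)\to0$. This proves Theorem 1.

### 3.3. Proof of Theorem 2

We construct a randomized scheme. Its randomness can then be fixed by averaging.

**Step 1: Parameters.** Put $\delta=\epsilon/10$. Let $x_0$ attain the minimum in (4), and set

$$x=(1-\delta)x_0+\delta/2,\qquad\nu=\ln(1/x),\qquad\iota=I(x)/\nu.$$

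Choose a constant integer $w$ such that $I(y^{1/w})\le\delta I(y)/2$ for all $y\in[\delta/2,1-\delta/2]$. Put $J=\lceil w/\delta\rceil$ and $N=\lceil2J/\delta\rceil$. Let $\Delta$ be the least multiple of $Nw$ that is at least $(1+5\delta)\nu n^*/k$. By (7),

$$\Delta\iota\ge(1+3\delta)c,\qquad\Delta g(x)\ge1+3\delta.\tag{13}$$

In particular, $\Delta\to\infty$ and $c\le(1-2\delta)\Delta\iota$.

We claim that there is a constant $\zeta>0$ such that, for each large $p$, at least one of the following holds:

$$\Delta E_0(x)\ge b+\zeta\Delta,\tag{14}$$

$$\Delta E_s(x)\ge\ell_s+\zeta\Delta\quad\text{for some }s\in[\zeta,1-\zeta].\tag{15}$$

Suppose not, and take a subsequence on which both fail with $\zeta\to0$. By (13), some $s_p$ satisfies $\Delta E_{s_p}(x)\ge(1+3\delta)\ell_{s_p}$. We may assume that $(x,s_p,a/\Delta,b/\Delta)\to(\bar x,\bar s,\bar a,\bar b)$, allowing infinite limits. Since $\min\{a,b\}=O(\Delta)$ and $b\le a+c$, the limit $\bar b$ is finite. For a contradiction, it suffices to show that $E_0(\bar x)>\bar b$, or that $E_s(\bar x)>s\bar a+(1-s)\bar b$ for some $s\in(0,1)$.

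- Suppose $E_{\bar s}(\bar x)>0$. If $\bar s=0$, the first inequality holds. If $\bar s>0$, then $\bar a<\infty$ and the second holds near $\bar s$.
- Suppose $E_{\bar s}(\bar x)=0$, so that $\bar s\in\{0,1\}$. If $\bar s=0$, then $D_{01}<\infty$, $\bar b=0$ and $s_p>0$. Dividing by $s_p\Delta$ gives $\bar xD_{01}\ge(1+3\delta)\bar a$, so the second inequality holds for small $s$. The case $\bar s=1$ is symmetric.

**Step 2: The design.** Let $\sigma=\max\{1,\lfloor L/(2k)\rfloor\}$. Partition the items into $p'=\lceil p/\sigma\rceil=O(ke^c)$ *groups* of size at most $\sigma$. The items of a group are always tested together, and a group is *defective* if it contains a defective item. Divide the groups into *classes* $1,\dots,J$, each holding $(1+o(1))p/J$ items.

The expected number of pairs of defectives sharing a group is at most $kL/p=o(k)$. Hence w.h.p. each class contains $(1+o(1))k/J$ defective groups. We condition on such an $S$.

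There are $\Delta/w$ rounds, divided equally into $N$ *blocks*. Each round has *compartments* $1,\dots,J+w-1$, each consisting of $m=\lceil wk/(J\nu)\rceil$ tests. In every round, each group of class $j$ joins one uniformly random test in each of the compartments $j,\dots,j+w-1$. All choices are independent. Each group thus joins $\Delta$ tests, and for large $p$,

$$n=\frac\Delta w(J+w-1)m\le(1+\delta)(1+5\delta)(1+o(1))n^*\le(1+\epsilon)n^*.$$

The decoder adds $w-1$ dummy classes at each end, each consisting of $\lfloor k/J\rfloor$ known defective groups. It places them in the existing compartments by the same rule. It simulates their effect by redrawing from $W_1$ the outcome of every test containing a dummy.

Every compartment now involves exactly $w$ classes. A test avoids the defective groups of any one of them with probability

$$(1-1/m)^{(1+o(1))k/J}=x^{1/w}+o(1),\tag{16}$$

independently across classes. Distinct round–compartment pairs are independent. Let $A$ be the set of defective groups, including the dummies.

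**Step 3: Cross-fitting.** Fix $A'\subseteq A$ and a set $\mathcal B$ of blocks. An *ideal score* of a group $i$ is a sum of uniformly bounded functions of outcomes. The sum runs over those tests of $i$ in $\mathcal B$ that contain no member of $A'\setminus\{i\}$. The corresponding *computed score* replaces $A'$, in block $u$, by an estimate $\hat A^u$ formed without using block $u$.

**Lemma 5.** *Let $\eta\to0$, and let $\mathcal G$ be the event that $|\hat A^u\triangle A'|\le\eta k$ for all $u\in\mathcal B$. For every fixed $\gamma>0$, the probability that $\mathcal G$ occurs and the two scores differ by more than $\gamma\Delta$ is $e^{-\omega(\Delta)}$, uniformly in $i$.*

*Proof.* Condition on the blocks other than $u$, and suppose that $|\hat A^u\triangle A'|\le\eta k$. Each test of $i$ in block $u$ contains a member of $(\hat A^u\triangle A')\setminus\{i\}$ with probability at most $\eta k/m=O(\eta)$, independently. Only such tests contribute to the difference. A difference above $\gamma\Delta$ requires $\Omega(\Delta)$ of them in some block, which has probability at most $N2^\Delta(O(\eta))^{\Omega(\Delta)}$. $\square$

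**Step 4: Approximate recovery.** For each $j\in\{1,\dots,J\}$ and each $\mathcal B$ with $|\mathcal B|\ge N-J+j-1$, we construct an estimate $\hat A_j(\mathcal B)$ of the defective groups in class $j$. It uses only the blocks in $\mathcal B$, and makes $o(k)$ errors w.h.p. The construction is by induction on $j$.

Let $A'$ consist of the defective groups in the classes before $j$, including dummy classes. In block $u\in\mathcal B$, estimate it by those dummies together with the sets $\hat A_{j'}(\mathcal B\setminus\{u\})$ for $1\le j'<j$. These sets are already defined, and $\mathcal G$ holds w.h.p. for some $\eta\to0$.

For a group in class $j$, score its tests in compartment $j+h-1$ by

$$\phi_h(y)=\max\Big\{-K,\ \ln\frac{W_1(y)}{Q_{x^{h/w}}(y)}\Big\},\qquad h=1,\dots,w,$$

where $K$ is a constant with $e^{-K}\le\delta\iota/8$. Place the group in $\hat A_j(\mathcal B)$ if its computed score is at least $(1-3\delta/2)\Delta\iota$.

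By (16), such a test enters the ideal score with probability $x^{1-h/w}+o(1)$. For a defective group its outcome has law $W_1$. By (8), the ideal score then has mean at least $(1-\delta-o(1))\Delta\iota$, and its variance is $O(\Delta)$. Lemma 5, with tolerance $\delta\Delta\iota/8$, shows that the group is rejected with probability $o(1)$.

For a non-defective group, a test entering the ideal score has outcome law $Q_{x^{h/w}}+o(1)$. The exponential of each summand therefore has mean at most $1+e^{-K}+o(1)$. By Markov's inequality and Lemma 5, the probability that $\mathcal G$ occurs and the group is accepted is at most

$$e^{-(1-7\delta/4-o(1))\Delta\iota}+e^{-\omega(\Delta)}\le e^{-c-\Omega(\Delta)}.$$

Since $p'=O(ke^c)$, the expected number of errors on $\mathcal G$ is $o(k)$. Markov's inequality completes the induction, as the total number of estimates is bounded.

**Step 5: Final decisions.** We now arrange that, on a common event of probability $1-o(1)$, each group satisfies the applicable one of

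$$\mathbb P[\text{defective group rejected}]=o(e^{-a}),\qquad\mathbb P[\text{non-defective group accepted}]=o(e^{-b}).\tag{17}$$

If (14) holds, reject a group exactly when one of its tests has an outcome $y$ with $W_1(y)=0$. No defective group is rejected. A non-defective group is accepted with probability

$$\big(1-(x+o(1))(1-B_0)\big)^\Delta\le e^{-b-\zeta\Delta/2}.$$

Otherwise (15) holds, and so $a,b=O(\Delta)$. Use all blocks, take $A'=A$, and estimate it in block $u$ by the dummies together with $\bigcup_j\hat A_j(\{1,\dots,N\}\setminus\{u\})$. Score each outcome by $\phi=\ln(W_1/W_0)$, clipped to $[-K,K]$ for a new constant $K$. Accept a group if its computed score is at least $b-a$.

Both $\sum_yW_0(y)e^{s\phi(y)}$ and $\sum_yW_1(y)e^{-(1-s)\phi(y)}$ are at most $B_s+e^{-\zeta K}$. Each test enters the ideal score $U$ with probability $x+o(1)$. For large $K$, Chernoff's bound gives, for non-defective and defective groups respectively,

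$$\mathbb P[U\ge b-a-\zeta\Delta/4]\le e^{-s(b-a)-\Delta E_s(x)+\zeta\Delta/2}\le e^{-b-\zeta\Delta/2},$$

$$\mathbb P[U\le b-a+\zeta\Delta/4]\le e^{(1-s)(b-a)-\Delta E_s(x)+\zeta\Delta/2}\le e^{-a-\zeta\Delta/2}.$$

Since $a,b=O(\Delta)$, the error term in Lemma 5 is negligible, and (17) follows.

**Step 6: Forming the list.** Since $ke^{-a}=d+1$, Markov's inequality and (17) show that w.h.p. at most $d$ defective items lie in rejected groups.

If $\sigma\ge2$, then $p'e^{-b}=O(k)$, so w.h.p. at most $2k$ groups are accepted. Their union has at most $L$ items, and we pad it to size $L$.

If $\sigma=1$, then $p'e^{-b}=L-k+d+1$, so w.h.p. at most $L-k+d$ non-defectives are accepted. If at most $L$ items are accepted, pad the list. Otherwise keep any $L$ of them, of which at least $k-d$ are defective.

The decoder computes a bounded number of estimates, each in $O(p'\Delta)$ operations, and $\Delta=O(\ln p)$. This proves Theorem 2.

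### 3.4. Proof of Theorem 3

*Part 1.* The converse is Lemma 3 with $H=\emptyset$ and $x=x^*$.

For achievability, discard a fraction $\alpha^*-\eta$ of the items, as in [3], for a small fixed $\eta>0$. W.h.p. the rest contain $(1+o(1))k_1$ defectives, where $k_1=(1-\alpha^*+\eta)k$. Run Steps 2–4 of Section 3.3 on them, keeping the group size $\sigma$ and otherwise replacing $k$ by $k_1$. Use $x=x^*$ and the least multiple $\Delta$ of $Nw$ satisfying the first inequality in (13). Those steps do not use the second inequality.

This takes $(1+O(\delta))k_1c/C$ tests. W.h.p. it returns $k_1+o(k)\le k$ groups, which fit in the list. They miss $(\alpha^*-\eta)k+o(k)\le d$ defectives in total. Taking $\delta$ and $\eta$ small proves the claim.

*Part 2.* Suppose that $n\le(1-\epsilon)(1-\beta)eka/D_{01}$, and prune the design as in Section 3.2. Then

$$\sum_{i\in V}\mathbb EM_i(S^-)=\sum_tm_t(1-q)^{m_t-1}\le\frac{(1+o(1))n}{eq}\le(1-\epsilon+o(1))(1-\beta)\frac{pa}{D_{01}}.$$

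Put $m_0=(1-\epsilon/2)a/D_{01}$. By Markov's inequality,

$$\sum_{i\in V}\mathbb P[M_i(S^-)\le m_0]\ge(\beta'-o(1))p,\qquad\beta':=\beta+\epsilon(1-\beta)/2 .$$

Take $\tau=-a'$ with $a'=(1-\epsilon/4)a$. For $m\le m_0$, Chebyshev's inequality gives

$$r(m)\ge e^{-a'}\,W_0^m\big[\ln(W_0^m/W_1^m)\le a'\big]=(1-o(1))e^{-a'}.$$

Thus $\mu\ge(\beta'-o(1))\lambda$, with $\lambda$ as in (12). Lemma 4 yields $\limsup(1-P_{\rm e})\le(\beta/\beta')^j$ for every $j$, and hence $P_{\rm e}\to1$.

For achievability, place a fraction $\beta-\eta$ of the items in the list without testing them. Apply the scheme of Section 3.3 to the rest, with $k_1=(1-\beta+\eta)k$, the same $d$, and list size $\max\{4k,\lceil pe^{-\sqrt a}\rceil\}=o(p)$. Since $\sigma\ge2$, the analysis needs the number of defectives only up to a factor $1+o(1)$. In this subproblem $b=o(a)$, so by (5) its threshold is $(1+o(1))ek_1a/D_{01}$. The combined list has at most $L$ items for large $p$. Taking $\delta$ and $\eta$ small completes the proof.

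## 4. EXAMPLES

The values in this section are evaluations of (4) under the assumptions of Theorem 1.

### 4.1. Noiseless Tests

Here $B_s=0$, and $x=\frac12$ optimizes both terms, so

$$n^*=k\max\Big\{\frac{c}{\ln2},\ \frac{\min\{a,b\}}{(\ln2)^2}\Big\}.$$

This agrees with [4] for exact recovery, and with [5] for $d=0$ and $L-k=k^{1+o(1)}$.

### 4.2. Symmetric Noise

Let $d=0$ and $L\ge2k$, and suppose that $\ln k/\ln(p/L)\to\xi\in(0,\infty)$. Then $b\sim c$, and $I$ is maximized only at $\frac12$. The bound (2) is therefore tight for non-adaptive tests exactly when

$$\xi\le\sup_{0<s<1}\frac{(\ln2)E_s(\frac12)/C-(1-s)}{s}.$$

For $\rho=0.11$, the right-hand side is about $0.08$.

Section 2.3 of [1] states that the non-adaptive achievability of (2) for $k=O(\sqrt{p/L})$ carries over to symmetric noise. Theorem 1 shows that this requires a stronger sparsity condition. For instance, $k\sim p^{1/3}$ and $L=2k$ give $\xi=\frac12$. At $\rho=0.11$, every $s$ then satisfies

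$$(\ln2)E_s(\tfrac12)/C<0.42<s\xi+1-s,$$

so (2) is not achievable.

Noise also changes the value of a short list. Take $\rho=0.11$, $d=0$, and $k=p^{1-o(1)}$ with $k=o(p)$. For $L=k$, the threshold is about $6.73\,k\ln k$. For $L=2k$, it is about $1.67\,k\ln k$ by (5). Doubling the list thus saves a factor of about four, and no longer list of size $o(p)$ gives a further first-order saving.

## 5. CONCLUSION

We have found the sharp threshold for noisy non-adaptive group testing with list decoding when $k\to\infty$, $L=o(p)$ and $d=o(k)$. For channels with $D(W_0\|W_1)<\infty$, we have also found it for lists of linear size. In the first regime, the capacity bound of [1] is one of two constraints, and the other can be larger by an unbounded factor.

Our stronger converse does not cover adaptive tests. We have also not treated linear-size lists when a constant fraction of the defectives may be missed, or when $D(W_0\|W_1)=\infty$. Noise that depends on the number of defectives in a test is another natural direction.
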